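# Decoy Leaders for Online Isotonic Regression on a Poset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online isotonic regression when the points are only partially ordered. Kotłowski, Koolen and Malek (2016) handled total orders with exponential weights over a net. They left open the existence of an efficient algorithm for partial orders, where that forecaster faces a #P-hard counting problem. We give such an algorithm, DecoyLeader. It attaches decoys to the poset, rewards hypotheses that separate an element from its decoy, and averages two minimum cuts per round. Its regret is minimax optimal up to a universal constant, for every poset and every horizon, when points may be presented repeatedly. When each point is known to appear exactly once, the optimal regret can be polynomially smaller. For that easier case we give a second polynomial-time algorithm, which is within a logarithmic factor of optimal on every poset.

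## 1 Introduction

**Forecasting demand for offers that are hard to rank.** A streaming service that tries out subscription offers must forecast, before each visit, the probability that the offer on display will be accepted. It may trust no parametric model, but it knows that an offer with a lower price and a larger catalogue should be accepted at least as often. This says nothing about a cheap, small offer and an expensive, large one. The offers therefore form a *partially ordered set*, or *poset*. A natural goal is to forecast almost as well as the best order-preserving function chosen in hindsight.

**Online isotonic regression on posets.** Kotłowski et al. (2016) introduced this problem for totally ordered points. They run exponential weights over the order-preserving functions with $K$ possible values. If there are $N_K$ such functions, the regret after $T$ rounds is $O(\ln N_K+T/K^2)$, and on a chain the forecasts are computed by dynamic programming. They note that the guarantee carries over to posets, suggest that $N_K$ is the right measure of complexity there, and pose the design of an efficient algorithm as an open problem. Partial orders remain the stated goal of their follow-up work (Kotłowski et al., 2017).

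The obstacle is counting. Computing $N_2$ is #P-complete (Provan and Ball, 1983). Approximating it is as hard as approximately counting independent sets in bipartite graphs (Dyer et al., 2004).

**Keys: near-ties and decoys.** Finding the function that best fits the past, the *leader*, is easy. The leader forecasts badly, however, because two functions can have almost indistinguishable losses and disagree on the next point.

Audiffren and Ralaivola (2016) met a related difficulty in dueling bandits, where close arms cannot be told from incomparable ones. They created the missing gap with *decoys*: degraded copies of an arm that inherit its incomparabilities. We use a random perturbation to create a gap between competing hypotheses. Each element receives an auxiliary copy, which we also call a decoy because it resembles theirs, and a hypothesis earns a random bonus when it accepts the element and rejects the decoy. A monotone hypothesis can do this only on an antichain, so the total bonus is small. It is nevertheless enough to make the leader behave like a sample from exponential weights.

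**Contributions.** For a poset $\mathcal S$, let
$$\mathcal C_T(\mathcal S)=\min_{K\ge1}\Big\{\ln N_K+\frac{T}{K^2}\Big\}.$$
Our main algorithm, DecoyLeader, computes two minimum cuts per round. Under the square loss its expected regret satisfies
$$\mathbb E\,\mathcal R_T\le 128\ln N_K+\frac{T}{4K^2},$$
which answers the open problem. We obtain a similar bound for the logarithmic loss. We also prove that when points may repeat, the minimax regret is $\Theta(\mathcal C_T(\mathcal S))$ with universal constants, and that it is attained in polynomial time. In this setting $N_K$ is thus exactly the right measure.

If each point appears exactly once, as in the original protocol, these upper bounds still hold, but we show that $N_K$ can overestimate the difficulty by a polynomial factor. Appendix A gives a second algorithm for that case.

Section 2 sets up the problem. Section 3 constructs the decoys and analyses DecoyLeader. Section 4 discusses earlier work, and Section 5 evaluates the bounds on examples.

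## 2 Problem Statement: Online Isotonic Regression on Posets

### 2.1 Reminders on Posets

Throughout, $(\mathcal S,\preccurlyeq)$ is a poset with $n\ge1$ elements. It is given by a directed acyclic graph with $m$ arcs, directed upwards, whose reachability relation is $\preccurlyeq$. We write $[K]=\{1,\dots,K\}$.

**Definition 2.1 (Chain, antichain, up-set).** A *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable ones. The *width* is the largest size of an antichain. A set $U$ is an *up-set* if $q\in U$ and $q\preccurlyeq r$ imply $r\in U$. We write $\min U$ for the set of minimal elements of $U$, and $\max U^c$ for the set of maximal elements of its complement.

**Remark 2.2.** Both $U\mapsto\min U$ and $U\mapsto\max U^c$ are bijections from up-sets to antichains. Subsets of antichains are antichains. Hence, in a poset with $N$ up-sets, every antichain $A$ satisfies $2^{|A|}\le N$.

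**Definition 2.3 (Isotonic maps).** A map $\theta$ on $\mathcal S$ is *isotonic* if $x\preccurlyeq x'$ implies $\theta(x)\le\theta(x')$. Let $\mathcal F$ be the set of isotonic maps into $[0,1]$. Let $\mathcal F_K$ be the set of isotonic maps into $[K]$, and $N_K=|\mathcal F_K|$.

**Definition 2.4 (Threshold poset).** Let $Q=\mathcal S\times[K-1]$, ordered by $(x,k)\preccurlyeq(x',k')$ if $x\preccurlyeq x'$ and $k\ge k'$. For $f\in\mathcal F_K$, let $U_f=\{(x,k):f(x)>k\}$.

The map $f\mapsto U_f$ is a bijection from $\mathcal F_K$ to the up-sets of $Q$. The order of $Q$ is generated by $O((n+m)K)$ arcs.

### 2.2 Online Isotonic Regression on Posets

**Protocol.** The learner knows $\mathcal S$ and $T$. In round $t$ it receives $x_t\in\mathcal S$, predicts $\hat y_t\in[0,1]$, and observes $y_t\in[0,1]$. The pair $(x_t,y_t)$ may depend on the whole past, but not on the random draws of round $t$.

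**Losses and regret.** We consider losses of the form
$$\ell(z,y)=(1-y)\,\ell(z,0)+y\,\ell(z,1),\tag{1}$$
where $\ell(\cdot,0)$ is increasing and $\ell(z,1)=\ell(1-z,0)$. Three cases matter here.

- The *square loss* has $\ell(z,0)=z^2$. Then $\ell(z,y)=(z-y)^2+y(1-y)$, and the last term does not affect the regret.
- The *logarithmic loss* has $\ell(z,0)=-\ln(1-z)$.
- The *classification loss* has $\ell(z,0)=z$.

With $L_t(\theta)=\sum_{s\le t}\ell(\theta(x_s),y_s)$, the regret is
$$\mathcal R_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{\theta\in\mathcal F}L_T(\theta).$$

**Problem statement.** We want a learner that runs in time polynomial in $n$ and $T$ and whose regret is as small as the given poset allows.

### 2.3 Knowledge of the Design

**Free design.** The sequence $x_1,\dots,x_T$ is arbitrary. A point may appear many times or never.

**Single-pass design.** Here $T=n$ and each point appears exactly once, in an adversarial order. This is the protocol of Kotłowski et al. (2016). It is a special case of the free design, so the upper bounds of Section 3 apply to it.

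## 3 Contributions

### 3.1 Decoys and Posets

We add decoys to the threshold poset $Q$. Since a forecast can err in either direction, each element receives a degraded copy and an improved one.

**Definition 3.1 (Decoys and bonus).** For each $q\in Q$, add two elements $q^-,q^+$ and the arcs $q^-\to q\to q^+$. For each generating arc $r\to q$ of $Q$, add the arcs $r\to q^-$ and $r^+\to q$. Call the resulting poset $\tilde Q$. Draw independent exponential variables $\xi_q^-,\xi_q^+$ of mean one. The *bonus* of an up-set $\tilde U$ of $\tilde Q$ is
$$\sum_{q\in Q}\xi_q^-\big(\mathbf 1_{q\in\tilde U}-\mathbf 1_{q^-\in\tilde U}\big)+\sum_{q\in Q}\xi_q^+\big(\mathbf 1_{q^+\in\tilde U}-\mathbf 1_{q\in\tilde U}\big).\tag{2}$$

Like the decoys of Audiffren and Ralaivola, $q^-$ lies below $q$ and is incomparable with every element of $Q$ that is incomparable with $q$. It carries a random weight $\xi_q^-$, whereas theirs have a fixed gap.

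**Proposition 3.2 (Decoys pay only on the fronts).** The largest bonus of an up-set $\tilde U$ with $\tilde U\cap Q=U_f$ is
$$b(f)=\sum_{q\in\min U_f}\xi_q^-+\sum_{q\in\max U_f^c}\xi_q^+ .$$
For any functions $c_x:[K]\to\mathbb R$, a maximiser of $b(f)+\sum_xc_x(f(x))$ over $\mathcal F_K$ is obtained from one minimum cut in a graph with $O(nK)$ nodes and $O((n+m)K)$ arcs.

*Proof.* No arc joins two decoys, so once $U_f$ is fixed each decoy can be decided separately. We can have $q\in\tilde U$ and $q^-\notin\tilde U$ exactly when $q\in\min U_f$. We can have $q^+\in\tilde U$ and $q\notin\tilde U$ exactly when $q\in\max U_f^c$. In every other case the decoy has the same status as $q$. This gives the formula.

Next, $\sum_xc_x(f(x))$ equals a constant plus $\sum_{(x,k)\in U_f}(c_x(k+1)-c_x(k))$. Adding (2), we obtain a linear function of the indicator of $\tilde U$. Maximising it is a maximum-weight closure problem, which is one minimum cut (Picard, 1976). ∎

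**Proposition 3.3 (Decoys are cheap).** $\mathbb E\max_fb(f)\le8\ln N_K$.

*Proof.* We have $\mathbb Ee^{\xi_q^-/2}=2$. By Jensen's inequality and Remark 2.2, with $A$ ranging over the antichains of $Q$,
$$\mathbb E\max_A\sum_{q\in A}\xi_q^-\le2\ln\sum_A2^{|A|}\le4\ln N_K.$$
The same bound holds for $\xi^+$. ∎

A *score* is any deterministic function $\sigma:\mathcal F_K\to\mathbb R$. Distinct maps have distinct sets $\min U_f$, so the maximiser of $\sigma+b$ is almost surely unique. The next proposition shows that the decoys break near-ties at every threshold, whatever the score.

**Proposition 3.4 (Decoys create a gap).** For a score $\sigma$ and $q\in Q$, let
$$D_q=\max_{f:\,q\in U_f}(\sigma+b)(f)-\max_{f:\,q\notin U_f}(\sigma+b)(f).$$
For $D=D_q$ and for $D=-D_q$, all $u\in\mathbb R$ and all $s\ge0$,
$$\mathbb P(D>u+s)\ge e^{-s}\,\mathbb P(D>u).$$

*Proof.* We have $q\in U_f$ if and only if $\min U_f$ contains some $r\preccurlyeq q$. List the weights $\xi_r^-$ with $r\preccurlyeq q$ as $\zeta_1,\dots,\zeta_p$, and condition on all other weights. The second maximum in $D_q$ is now a constant. Each term of the first maximum is a constant plus the sum of a nonempty subset of the $\zeta_i$.

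Group these terms by the largest index that they contain. This gives $D_q=\max_i(\zeta_i+Y_i)$, where $Y_i\in[-\infty,\infty)$ depends only on $\zeta_1,\dots,\zeta_{i-1}$.

Let $A_i$ be the event that $\zeta_j+Y_j\le u$ for all $j<i$. The variable $\zeta_i$ is independent of $(A_i,Y_i)$, and $\mathbb P(\zeta_i>v+s)\ge e^{-s}\mathbb P(\zeta_i>v)$ for every $v$. The events $A_i\cap\{\zeta_i+Y_i>u\}$ partition $\{D_q>u\}$. Therefore
$$\mathbb P(D_q>u+s)\ge\sum_i\mathbb P(A_i,\ \zeta_i+Y_i>u+s)\ge e^{-s}\,\mathbb P(D_q>u).$$

For $-D_q$, note that $q\notin U_f$ if and only if $\max U_f^c$ contains some $r\succcurlyeq q$. The same argument applies with the weights $\xi_r^+$. ∎

### 3.2 DecoyLeader

Fix levels $z_1<\dots<z_K$ in $[0,1]$. For $f\in\mathcal F_K$, write $z_f$ for the isotonic function $x\mapsto z_{f(x)}$.

> **Algorithm 1: DecoyLeader**
>
> **Given** a poset $\mathcal S$, levels $z_1,\dots,z_K$, a rate $\eta>0$ and an integer $M\ge1$.
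>
> **Initialisation.** Build $\tilde Q$.
>
> **For** $t=1,\dots,T$:
>
> 1. For $i=1,\dots,M$, draw fresh decoy weights and compute $f_i=\arg\max_{f\in\mathcal F_K}\{b(f)-\frac\eta2L_{t-1}(z_f)\}$.
> 2. Set $\theta_t=\frac1M\sum_iz_{f_i}$.
> 3. Receive $x_t$, predict $\hat y_t=\theta_t(x_t)$, and observe $y_t$.

Each round costs $M$ minimum cuts. The learner is *proper*: it commits to an isotonic function before it sees $x_t$.

**Theorem 1.** For every poset, every $T$ and every $K$, DecoyLeader has the following guarantees.

(i) *Square loss.* With $z_k=\frac{2k-1}{2K}$, $\eta=1/8$ and $M=2$,
$$\mathbb E\mathcal R_T\le128\ln N_K+\frac{T}{4K^2}.$$

(ii) *Logarithmic loss.* With $z_k=\sin^2\frac{(2k-1)\pi}{4K}$, $\eta=1$ and $M=4K^2T$,
$$\mathbb E\mathcal R_T\le16\ln N_K+\frac{\pi^2T}{K^2}+1.$$

(iii) *Classification loss.* With $K=2$, $(z_1,z_2)=(0,1)$, $\eta=\sqrt{128\ln N_2/T}$ and $M=1$,
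$$\mathbb E\mathcal R_T\le\sqrt{8T\ln N_2}.$$

The theorem rests on the next proposition, proved in Appendix B. Up to a factor of two, it is the one-step identity that drives the analysis of exponential weights. Let $\Phi(\sigma)=\mathbb E\max_f(\sigma+b)(f)$, which is a convex function of $\sigma$.

**Proposition 3.5 (Decoys imitate exponential weights).** Let $\sigma$ be a score and $\hat f$ the maximiser of $\sigma+b$. Let $x\in\mathcal S$, and let $a$ be a score such that $a(f)$ is a nondecreasing or a nonincreasing function of $f(x)$. Then
$$\Phi(\sigma+a)\le\Phi(\sigma)+\tfrac12\ln\mathbb E\,e^{2a(\hat f)}.$$

*Proof of Theorem 1.* Let $\sigma_t(f)=-\frac\eta2L_t(z_f)$. Given the past and $x_t$, let $Z$ be the value at $x_t$ of one draw $z_{f_i}$. Let $p$ and $v$ be its mean and variance. For $y\in\{0,1\}$, define
$$\lambda_t(y)=-\tfrac1\eta\ln\mathbb E\,e^{-\eta\ell(Z,y)},$$
and extend $\lambda_t$ affinely to $[0,1]$.

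For $y\in\{0,1\}$, the loss $\ell(z_f(x_t),y)$ is monotone in $f(x_t)$. When $y_t$ is binary, Proposition 3.5 therefore gives
$$\Phi(\sigma_t)\le\Phi(\sigma_{t-1})-\tfrac\eta2\lambda_t(y_t).$$
By (1), the left side is convex in $y_t$. The right side is affine, so the inequality holds for all $y_t\in[0,1]$.

Now sum over $t$. Since $b\ge0$, we have $\Phi(\sigma_T)\ge\max_f\sigma_T(f)$. Proposition 3.3 bounds $\Phi(\sigma_0)$. Hence, on every realised sequence,
$$\sum_{t=1}^T\lambda_t(y_t)\le\min_{f\in\mathcal F_K}L_T(z_f)+\frac{16\ln N_K}{\eta}.\tag{3}$$

By Lemma B.1, the minimum in (3) exceeds $\min_{\mathcal F}L_T$ by at most $T/(4K^2)$, $\pi^2T/K^2$ and $0$ in the three cases. It remains to compare the learner's conditional expected loss with $\lambda_t(y)$. Both are affine in $y$, so we take $y\in\{0,1\}$.

(i) Let $X=\ell(Z,y)-\mathbb E\ell(Z,y)$. Then $|X|\le1$, and $\mathbb EX^2\le4v$ because the loss is 2-Lipschitz. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,
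$$\lambda_t(y)\ge\mathbb E\ell(Z,y)-4\eta v=(p-y)^2+v-\tfrac v2.$$
The average of two independent draws has expected loss exactly $(p-y)^2+v/2$.

(ii) Here $\lambda_t(y)=\ell(p,y)$. We have $\hat y_t\ge z_1\ge1/(4K^2)$ and $v\le p$. Thus
$$\mathbb E\ln\frac p{\hat y_t}\le\mathbb E\frac p{\hat y_t}-1=\mathbb E\frac{(p-\hat y_t)^2}{p\,\hat y_t}\le\frac{4K^2}M=\frac1T .$$
This handles $y=1$, and $y=0$ is symmetric.

(iii) Hoeffding's lemma gives $\mathbb E\ell(Z,y)\le\lambda_t(y)+\eta/8$. Substituting $\eta$ concludes the proof. ∎

**Precision and stronger adversaries.** Proposition 3.4 gives $\mathbb P(|D_q|\le s)\le s$. With probability at least $1-nKs$, the leader therefore beats every other map by more than $s$. Rounding all weights to $O(\log(2nKT))$ fractional bits thus changes the expected regret by $O(1)$.

For the square loss, one may also let $y_t$ depend on $\hat y_t$. The proof shows that $\ell(p,y)\le\lambda_t(y)$ for all $y$. With $M=T^2$ we have $2\,\mathbb E|\hat y_t-p|\le1/T$, so the bound grows by at most one.

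The best $K$ depends on numbers $N_K$ that we cannot compute. The next theorem removes this difficulty and shows that the resulting bound cannot be improved. Its proof is in Appendix B.

**Theorem 2.** Consider the square loss or the logarithmic loss, any poset $\mathcal S$ and any $T\ge1$.

(a) A proper learner running in time polynomial in $n$ and $T$ has $\mathbb E\mathcal R_T\le c\,\mathcal C_T(\mathcal S)$, where $c$ is a universal constant.

(b) In the free design, every learner has $\mathbb E\mathcal R_T\ge\mathcal C_T(\mathcal S)/2200$ on some sequence with binary labels.

**When the poset is not known in advance.** In the model of Kotłowski et al. (2017), $T$ fixed labelled points arrive in uniformly random order. The learner sees only the poset $\mathcal S_t$ on the first $t$ points. Their reduction applies as follows. In round $t$, draw $j$ uniformly from $[t]$. Run the learner of Theorem 2 for $\mathcal S_t$ and horizon $t$ on the first $j-1$ examples, and present $x_t$ next.

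By exchangeability, the expected loss of this prediction is $1/t$ times the expected total loss of that learner on $\mathcal S_t$ in random order. This is at most $\frac1T\min_{\mathcal F}L_T+\frac ct\,\mathbb E\,\mathcal C_t(\mathcal S_t)$. Isotonic maps on a subposet extend to $\mathcal S$, so $\mathcal C_t(\mathcal S_t)\le\mathcal C_T(\mathcal S)$. The expected regret is therefore at most $c\,\mathcal C_T(\mathcal S)(1+\ln T)$.

## 4 Related Works

The problem, the net $\mathcal F_K$, the two grids and the rounding argument are due to Kotłowski et al. (2016). Our decoys resemble, and are named after, those of Audiffren and Ralaivola (2016), who use theirs to decide whether two arms are comparable. Rakhlin and Sridharan (2014) study minimax rates for online regression over general classes, but their general forecasters are not known to be efficient for posets. The random playout of Cesa-Bianchi and Shamir (2011) is efficient in the single-pass design, with a guarantee of order at least $\sqrt T$.

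DecoyLeader is a perturbed leader. The use of memorylessness goes back to Kalai and Vempala (2005), and the potential $\Phi$ appears in Abernethy et al. (2014). Perturbations made of fictitious examples were used by Kakade and Kalai (2005) and Syrgkanis et al. (2016). Barvinok and Samorodnitsky (2007) and Hazan and Jaakkola (2012) showed that randomly perturbed maxima can stand in for logarithms of counts. Our additions are a perturbation that costs only $O(\ln N_K)$ while protecting every threshold, and Proposition 3.5, which turns this protection into fast rates.

Another way to treat a poset is to cut it into chains, as in the SlicingBandits algorithm of Audiffren and Ralaivola. Herbster et al. (2015) use path covers in a similar spirit, and Tao (2025) gives width-based bounds for active monotone classification. Running the forecaster of Kotłowski et al. separately on each chain $C$ replaces $\ln N_K$ by $\sum_C\ln\binom{|C|+K-1}{K-1}$. We have not seen this baseline in print, but it is a strong one. Let $\alpha$ be the largest size of a union of $K-1$ antichains. Greene and Kleitman (1976) give a partition with $\sum_C\min(|C|,K-1)=\alpha$, and $N_K\ge2^\alpha$, so slicing loses at most a factor $O(\log(n+K))$. It is improper, however, and Section 5 shows that the logarithmic loss in its bound does occur.

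Finally, our lower bound uses a variant, for non-uniform distributions, of the central element theorem of Linial and Saks (1985). The algorithm of Appendix A is built on the normalised maximum likelihood of Shtarkov (1987). Mourtada (2023) related its Gaussian form to the Wills functional of convex geometry.

## 5 Worked Examples

We ran no simulations. Instead we evaluate the bounds for the square loss on three posets.

**A chain.** Here $N_K=\binom{n+K-1}{K-1}$. For $T=n$, the minimax regret in the free design is $\Theta(T^{1/3}\log^{2/3}T)$. The logarithmic factor in the bound of Kotłowski et al. is thus necessary once points may repeat.

**An antichain.** Here $N_K=K^n$. For $T\ge2n$ we recover the parametric rate $\Theta(n\log(T/n))$.

**A stack.** Take $r$ layers of $r$ incomparable points, each layer entirely below the next, so that $n=r^2$. An up-set consists of some top layers and part of one more layer. Hence $N_2\le r2^r$ and $N_K\le(r2^r)^{K-1}$.

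Conversely, for $i\le\min(r,K-1)$, give layer $i$ arbitrary values in $\{i,i+1\}$, and give the remaining layers the value $K$. This shows $N_K\ge2^{r\min(r,K-1)}$. It follows that $\mathcal C_n(\mathcal S)=\Theta(n^{2/3})$.

On this poset $\ln N_2=O(r)$, whereas every chain partition has $\sum_C\ln(|C|+1)\ge r\ln(r+1)$. Corollary A.1 shows that the single-pass regret is only $O(\sqrt n)$.

## 6 Conclusion

Decoys let a minimum cut do the work of an intractable sum over isotonic functions. This gives an efficient algorithm for online isotonic regression on every poset, and the algorithm is optimal up to a constant in the free design. In the single-pass design, our best guarantee is within a factor $O(\log n)$ of optimal. We do not know whether that factor can be removed, or whether minimum cuts alone can match that guarantee.

## Appendix A: Single-Pass Design, IntegratedLeader

In this appendix $T=n$, each point appears once, and the loss is $(z-y)^2$. The learner now knows which points are still to come, so it can integrate over their labels. This algorithm does not use decoys.

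Let $X_t$ be the set of points unlabelled after round $t$. For $u\in\mathbb R^{X_t}$, define
$$\psi_t(u)=\min_{\theta\in\mathcal F}\Big\{L_t(\theta)+\sum_{x\in X_t}(u_x-\theta(x))^2\Big\},\qquad W_t=(4\pi)^{-|X_t|/2}\int e^{-\psi_t(u)/4}\,du .$$
For real $y$, let $w_t(y)$ be the value that $W_t$ would take if $y_t=y$.

> **Algorithm 2: IntegratedLeader**
>
> **For** $t=1,\dots,n$: receive $x_t$, predict $\hat y_t=\frac12+2\ln\frac{w_t(1)}{w_t(0)}$, and observe $y_t$.

**Theorem 3.** IntegratedLeader has regret at most $4\ln W_0$. If any learner has expected regret at most $R$ on every single-pass sequence on $\mathcal S$, then $4\ln W_0=O(R\log(2n))$. A randomised polynomial-time implementation adds $O(1)$ to the expected regret.

*Proof.* **Regret.** Let $g(y)=\ln w_t(y)+y^2/4$. Then $e^{g(y)}$ is an integral of maxima of functions of the form $\text{const}\cdot e^{y\theta(x_t)/2}$. Maxima and integrals preserve log-convexity, so $g$ is convex. Moreover $0\le g(1)-g(0)\le\frac12$, so $\hat y_t=2(g(1)-g(0))\in[0,1]$.

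The function $h(y)=\ln w_t(y)+(y-\hat y_t)^2/4$ is convex and satisfies $h(0)=h(1)$. Thus $h\le h(0)$ on $[0,1]$, and $h\ge h(0)$ elsewhere.

Let $G\sim\mathcal N(0,2)$ and $\kappa=\mathbb E|G|=2/\sqrt\pi>1$. We have $W_{t-1}=(4\pi)^{-1/2}\int w_t(y)\,dy=\mathbb Ee^{h(\hat y_t+G)}$. Apply Jensen's inequality twice, the second time conditionally on the sign of $G$:
$$\ln W_{t-1}\ge\mathbb Eh(\hat y_t+G)\ge\tfrac12h(\hat y_t+\kappa)+\tfrac12h(\hat y_t-\kappa)\ge h(0)\ge h(y_t).$$
This reads $(y_t-\hat y_t)^2\le4\ln W_{t-1}-4\ln W_t$. Summing and using $4\ln W_n=-\min_{\mathcal F}L_n$ gives the first claim.

**Comparison with any learner.** Fix the order of the points. Replacing the learner's predictions by their means makes it deterministic and does not increase its regret. The all-zero and all-one label sequences show that $R\ge1/4$.

Let $B=2\sqrt{\ln(2n)}$. The map $u\mapsto(u+B)/(2B+1)$ sends $[-B,B+1]$ to $[0,1]$ and sends $\mathcal F$ into $\mathcal F$. Rescaling the learner therefore gives predictions $\hat u_t$, depending only on $u_1,\dots,u_{t-1}$, such that
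$$\sum_t(u_t-\hat u_t)^2\le\psi_0(u)+(2B+1)^2R\qquad\text{for all }u\in[-B,B+1]^n.$$
Integrating out $u_n,\dots,u_1$ in turn shows that this cube contributes at most $e^{(2B+1)^2R/4}$ to $W_0$.

If $u_x\ge1$, raising $u_x$ by $B$ increases $\psi_0$ by at least $B^2$. The same holds if $u_x\le0$ and we lower it by $B$. Hence the region $u_x\notin[-B,B+1]$ contributes at most $e^{-B^2/4}W_0=W_0/(2n)$. Summing over $x$, the cube contributes at least $W_0/2$. Therefore
$$4\ln W_0\le(2B+1)^2R+4\ln2=O(R\log(2n)).$$

**Implementation.** We use the following result of Lovász and Vempala (2006). Suppose a log-concave function on $\mathbb R^d$ is given by an evaluation oracle and a maximiser. Suppose its level set at $1/e$ times the maximum lies between two known concentric balls whose radii have ratio $\rho$. Then its integral can be estimated to relative error $\epsilon$, with probability $1-\delta$, in time polynomial in $d$, $\rho$, $1/\epsilon$ and $\log(1/\delta)$.

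The function $\psi_t$ is convex, and it is evaluated by a convex quadratic program. A minimiser $u^*$ is the restriction to $X_t$ of a minimiser of $L_t$, and
$$\operatorname{dist}(u,[0,1]^{X_t})^2\le\psi_t(u)-\psi_t(u^*)\le\|u-u^*\|^2 .$$
So the relevant level set of $e^{-\psi_t/4}$ lies between the balls of radii $2$ and $2+\sqrt n$ around $u^*$.

Take $\epsilon=\delta=1/(2n)$ and clip the prediction to $[0,1]$. The expected error in $\hat y_t$ is $O(1/n)$. The exact predictions do not depend on earlier predictions, so the errors add $O(1)$ in total. ∎

**Corollary A.1.** On the stack of Section 5, IntegratedLeader has regret at most $12\sqrt n$, although $\mathcal C_n(\mathcal S)=\Theta(n^{2/3})$.

*Proof.* Let $G$ be a standard Gaussian vector and $Y_\theta=\langle G,\theta\rangle/\sqrt2$. Then $W_0=\mathbb E\exp\max_\theta(Y_\theta-\frac12\operatorname{Var}Y_\theta)$. For any bounded centred Gaussian process, this quantity is at most $\exp\mathbb E\max_\theta Y_\theta$ (Vitale, 1996).

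The maximum of $\langle G,\theta\rangle$ is attained at the indicator of an up-set, which consists of some top layers and part of one more. The full layers contribute at most $2r$ in expectation, by Doob's inequality. The partial layer contributes at most the largest of the $r$ layer sums $\sum|G_x|$. Each of these sums has mean and variance at most $r$, so their expected maximum is at most $r+\sqrt{r\cdot r}=2r$. Thus $4\ln W_0\le16r/\sqrt2\le12\sqrt n$. ∎

## Appendix B: Extended Proofs

### Proof of Proposition 3.5

Let $V=\sigma+b$. Call $E\subseteq\mathcal F_K$ a *threshold event* if it is empty, equal to $\mathcal F_K$, or of the form $\{f(x)>k\}$ or $\{f(x)\le k\}$. Put $D_E=\max_EV-\max_{E^c}V$, with $\max_\emptyset=-\infty$. Then $\mathbb P(D_E>0)=\mathbb P(\hat f\in E)$. For $s\ge0$, Proposition 3.4 gives
$$\mathbb P(D_E\ge-s)\le e^{s}\,\mathbb P(\hat f\in E),\qquad\mathbb P(D_E>s)\ge e^{-s}\,\mathbb P(\hat f\in E).\tag{4}$$
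For the first inequality, compare the levels $-s-\epsilon$ and $0$, and let $\epsilon\to0$. Both inequalities are trivial when $E$ is empty or equal to $\mathcal F_K$.

Let $g\ge0$ be a score that is a monotone function of $f(x)$. Each set $E_s=\{g>s\}$ is a threshold event.

**Raising the score.** The function $s\mapsto\max_f\{V(f)+\min(g(f),s)\}$ is continuous and piecewise linear. It goes from $\max V$ at $s=0$ to $\max(V+g)$ for large $s$. Its right derivative is $1$ if some maximiser lies in $E_s$, and $0$ otherwise. In the first case,
$$\max_{E_s}V+s\ge\max_{E_s^c}(V+g)\ge\max_{E_s^c}V,$$
so $D_{E_s}\ge-s$. Integrating over $s$, taking expectations and using (4),
$$\Phi(\sigma+g)-\Phi(\sigma)\le\int_0^\infty e^s\,\mathbb P(g(\hat f)>s)\,ds=\mathbb Ee^{g(\hat f)}-1.\tag{5}$$

**Lowering the score.** The function $s\mapsto\max_f\{V(f)-\min(g(f),s)\}$ has right derivative $-1$ if all maximisers lie in $E_s$, and $0$ otherwise. All maximisers lie in $E_s$ whenever $D_{E_s}>s$. By (4),
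$$\Phi(\sigma-g)-\Phi(\sigma)\le-\int_0^\infty e^{-s}\,\mathbb P(g(\hat f)>s)\,ds=\mathbb Ee^{-g(\hat f)}-1.\tag{6}$$

**Combining the two.** Adding a constant to $a$ shifts both sides of the claim equally, so we may assume $\mathbb Ee^{2a(\hat f)}=1$. The positive and negative parts $a_+$ and $a_-$ are nonnegative monotone functions of $f(x)$. By convexity of $\Phi$, then (5) and (6),
$$\begin{aligned}\Phi(\sigma+a)&\le\tfrac12\Phi(\sigma+2a_+)+\tfrac12\Phi(\sigma-2a_-)\\&\le\Phi(\sigma)+\tfrac12\,\mathbb E\big[e^{2a_+(\hat f)}+e^{-2a_-(\hat f)}-2\big]\\&=\Phi(\sigma)+\tfrac12\big(\mathbb Ee^{2a(\hat f)}-1\big)=\Phi(\sigma).\end{aligned}$$
This is the claim. ∎

### The cost of rounding

**Lemma B.1.** In cases (i), (ii) and (iii) of Theorem 1, the difference $\min_{f\in\mathcal F_K}L_T(z_f)-\min_{\mathcal F}L_T$ is at most $T/(4K^2)$, $\pi^2T/K^2$ and $0$, respectively.

*Proof.* In case (iii), $L_T$ is affine in $\theta$, and every $\theta\in\mathcal F$ is an average of indicators of up-sets. The difference is therefore zero.

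In the other cases, let $\theta^*$ minimise $L_T$ over $\mathcal F$. Let $u$ be a value that it takes at some presented point. The labels of the rounds with $\theta^*(x_t)=u$ have mean $u$. Otherwise, moving the whole level set slightly towards that mean would preserve isotonicity and lower the loss.

Replacing the value $u$ by $z$ therefore costs, per round, $(u-z)^2$ for the square loss and the Bernoulli divergence $\mathrm{KL}(u\|z)$ for the logarithmic loss. Any nondecreasing rounding rule preserves isotonicity.

In case (i), round to the nearest level, so that $|u-z|\le1/(2K)$.

In case (ii), let $\omega=\pi/(4K)$ and write $u=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$. Round $\alpha$ to the nearest $\beta=(2k-1)\omega$ with $k\in[K]$, and let $z=\sin^2\beta$. Then $|\alpha-\beta|\le\omega\le\sin2\omega\le\sin2\beta$. Hence
$$|u-z|=|\sin(\alpha-\beta)\sin(\alpha+\beta)|\le\omega(\sin2\beta+\omega)\le2\omega\sin2\beta .$$
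Since $z(1-z)=\frac14\sin^22\beta$, we get $\mathrm{KL}(u\|z)\le\frac{(u-z)^2}{z(1-z)}\le16\omega^2=\pi^2/K^2$. ∎

### Proof of Theorem 2(a)

Let $J=\lceil\log_2\sqrt T\rceil$. Run DecoyLeader for each $K\in\{1,2,4,\dots,2^J\}$, and average the copies with exponential weights. Both losses are $\frac12$-exp-concave, so the average loses at most $2\ln(J+1)$ more than any copy (Cesa-Bianchi and Lugosi, 2006, Section 3.3). An average of isotonic functions is isotonic.

Let $K^*$ attain $\mathcal C_T(\mathcal S)$, and let $K$ be the largest listed value with $K\le K^*$. Then $N_K\le N_{K^*}$, and either $K>K^*/2$ or $T/K^2\le1$. By Theorem 1, the regret is $O(\mathcal C_T(\mathcal S)+1+\ln(J+1))$. Finally, $N_K\ge K$ gives $\mathcal C_T(\mathcal S)\ge\frac12(1+\ln(2T))$, which absorbs the last two terms. ∎

### Proof of Theorem 2(b)

We first show that a random up-set of large entropy leaves some element undecided. Entropies are in nats, and $\varepsilon=0.03$.

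**Lemma B.2.** Let $Q$ be a poset with $N$ up-sets, and let $U$ be a random up-set with $H(U)>\frac12\ln N$. Then some $q\in Q$ satisfies $\varepsilon\le\mathbb P(q\in U)\le1-\varepsilon$.

*Proof.* Suppose not. Then $U_0=\{q:\mathbb P(q\in U)>\frac12\}$ is an up-set, and every $q$ lies in the symmetric difference of $U$ and $U_0$ with probability less than $\varepsilon$. The pair $(U\cup U_0,U\cap U_0)$ determines $U$. We bound the entropy of the first component.

By Dilworth's theorem, $Q$ splits into chains $C_1,\dots,C_w$, where $w$ is its width. By Remark 2.2, $w\ln2\le\ln N$. Let $I$ be the random set of indices $j$ such that $C_j$ meets $U\setminus U_0$. If $j\in I$, the top element of $C_j\setminus U_0$ belongs to $U$. Hence $\mathbb P(j\in I)\le\varepsilon$. The binary entropy of $\varepsilon$ is less than $0.2\ln2$, so $H(I)\le0.2\ln N$.

For $A\subseteq[w]$, let $\mathcal U(A)$ be the family of up-sets $U'\supseteq U_0$ with $U'\setminus U_0\subseteq\bigcup_{j\in A}C_j$. Let $\gamma(A)=\ln|\mathcal U(A)|$. This function is nondecreasing and $\gamma(\emptyset)=0$.

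Daykin's inequality states that any two finite families of sets satisfy $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$, where $\vee$ and $\wedge$ denote the families of pairwise unions and intersections. Unions of members of $\mathcal U(A)$ and $\mathcal U(A')$ lie in $\mathcal U(A\cup A')$, and intersections lie in $\mathcal U(A\cap A')$. So $\gamma$ is supermodular, and
$$\gamma(A)=\sum_{j\in A}\big[\gamma(A\cap[j])-\gamma(A\cap[j-1])\big]\le\sum_{j\in A}\big[\gamma([j])-\gamma([j-1])\big].$$
Taking $A=I$ and averaging gives $\mathbb E\gamma(I)\le\varepsilon\gamma([w])\le\varepsilon\ln N$. Therefore
$$H(U\cup U_0)\le H(I)+\mathbb E\gamma(I)\le0.23\ln N.$$

The same argument, applied to complements in the reversed order, bounds $H(U\cap U_0)$. Thus $H(U)\le0.46\ln N$, a contradiction. ∎

**The adversary.** Let $K$ be the smallest integer with $\ln N_K\ge T/K^2$. Since $N_1=1$, we have $K\ge2$, and
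$$\mathcal C_T(\mathcal S)\le\ln N_{K-1}+\frac T{(K-1)^2}\le\frac{2T}{(K-1)^2}\le\frac{8T}{K^2}.\tag{7}$$

Draw $f$ uniformly from $\mathcal F_K$ and put $\theta=\frac14+\frac f{2K}$. This function is isotonic, with values in $[\frac14,\frac34]$. Let $\mu_t$ be the posterior law of $f$ given $y_1,\dots,y_{t-1}$. Choose $x_t$ to maximise the variance of $\theta(x)$ under $\mu_t$, with ties broken by a fixed rule, and call this variance $v_t$. Draw $y_t$ from the Bernoulli law of mean $\theta(x_t)$.

This random sequence does not depend on the learner, so it suffices to bound the regret on average over it.

**Regret and information.** Let $\Sigma=\sum_t\mathbb Ev_t$. In round $t$, the learner's expected excess loss over $\theta$ is $\mathbb E(\hat y_t-\theta(x_t))^2\ge\mathbb Ev_t$ for the square loss. For the logarithmic loss it is at least twice as large, by Pinsker's inequality. Hence $\mathbb E\mathcal R_T\ge\Sigma$.

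Let $\bar\theta$ be the posterior mean of $\theta(x_t)$. Given the past, the information that $y_t$ carries about $f$ is
$$\mathbb E_{\mu_t}\mathrm{KL}(\theta(x_t)\|\bar\theta)\le\frac{v_t}{\bar\theta(1-\bar\theta)}\le\frac{16}3v_t.$$
By the chain rule, $\mathbb E[\ln N_K-H(\mu_t)]\le\frac{16}3\Sigma$ for every $t$.

**Case $\Sigma\ge\frac3{64}\ln N_K$.** The choice of $K$ gives $\Sigma\ge3T/(64K^2)$.

**Case $\Sigma<\frac3{64}\ln N_K$.** The nonnegative variable $\ln N_K-H(\mu_t)$ has mean less than $\frac14\ln N_K$. By Markov's inequality, $H(\mu_t)>\frac12\ln N_K$ with probability at least $\frac12$.

On that event, Lemma B.2 gives $(x,k)\in Q$ with $\mu_t(f(x)>k)\in[\varepsilon,1-\varepsilon]$. Since $f(x)$ is an integer, its posterior variance is at least $\varepsilon(1-\varepsilon)$. Thus $v_t\ge\varepsilon(1-\varepsilon)/(4K^2)$ on that event, and
$$\Sigma\ge\frac{\varepsilon(1-\varepsilon)T}{8K^2}\ge\frac T{275K^2}.$$

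In both cases $\Sigma\ge T/(275K^2)$. By (7), $\mathbb E\mathcal R_T\ge\mathcal C_T(\mathcal S)/2200$. ∎
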